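\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Competitive Control of Video Outage Periods under Arbitrary Fading, with Rate Slack and Larger Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider streaming video to $N$ clients that share a wireless network with arbitrary fading and interference, over fixed routes of $H$ hops. The cost counts outage slots, outage periods (with weight $\lambda$), loss of quality, and power. An online policy that sees the current channel state is compared with a benchmark that knows all future fading. The online policy may pause playback, consumes data more slowly by a fraction $\eps\le1/2$, and has larger buffers. We give a policy whose cost is at most $4/\eps$ times the outage cost of any benchmark, plus that benchmark's quality and power costs, plus $\delta$ per client per slot. Its buffers are larger by a factor $O(H\eps^{-1}\log\frac{\lambda+1}{\eps\delta})$. Neither factor depends on $N$. A further $O(\lambda/\eps)$ of buffer reduces $4/\eps$ to $1$.

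For single-hop systems and small $\eps$ and $\delta$, we prove worst-case lower bounds that hold even for randomized policies. The order $1/\eps$ of the ratio is optimal when buffers are small compared with $\lambda$. The order of the buffer factor is optimal when $(\lambda+1)/\delta$ exceeds a fixed power of $1/\eps$.
\end{abstract}

\section{Introduction}
A viewer of a streamed video cares about how long the picture is frozen, and also about how many times it freezes. Singh and Kumar~\cite{sk} included both in a Quality of Experience (QoE) cost, along with video quality, and minimized it under an average power constraint. They showed that a price on power splits the problem into one Markov Decision Process (MDP) per client, solved by thresholds on the buffer level. This decomposition needs known channel statistics, and clients that interact only through average power. Fading is only outlined there, and multi-hop networks are only mentioned. A limit on simultaneous transmissions is treated by an index policy in~\cite{sk2}. The general theory of such coupled MDPs gives asymptotic optimality when the clients evolve independently and the number of channels grows in proportion to theirs~\cite{zhw}.

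Policies that need no statistics go back to backpressure~\cite{te}. Guarantees on arbitrary sample paths are known~\cite{al,abbs,az,neely}, and such policies have been adapted to video~\cite{bcn,bola}. These guarantees concern throughput, backlog or average utility. To our knowledge, none compares the number of outage periods with the best possible. This number behaves differently. An overloaded network can keep it small only by selecting a few clients and interrupting them for a long time, and the right selection depends on future fading. The selection resembles online set cover~\cite{alon}, where the competitive ratio grows with the size of the instance.

We show that a small slack in the playback rate, together with larger buffers and players that can pause, gives a ratio that is independent of the number of clients, the route lengths, the fading, and the weight on outage periods (Theorem~\ref{t1}). The result covers the constrained problem of~\cite{sk}, including a shared channel and correlated Markov fading (Theorem~\ref{t2}). Theorems~\ref{t3} and~\ref{t4} give lower bounds for single-hop systems. When buffers are small compared with the weight on outage periods, randomization does not improve the order $1/\eps$ of the ratio. In paging with a $(1+\eps)$-fold cache, by contrast, it gives $O(\log(1/\eps))$~\cite{young2}.

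Several ingredients are borrowed. Comparison with a benchmark that has fewer resources is due to~\cite{st}. Exponential potentials and enlarged buffers were used for adversarial routing in~\cite{al,abbs}. Our rule for starting outages adapts rent-or-buy~\cite{kmrs} and the credit scheme of~\cite{young}. The power price is a virtual queue as in~\cite{neely2}. A $\log N$ lower bound on buffers for an online server of $N$ queues appears in~\cite{bfln}.

\section{System Description}
Time is slotted, $s=1,2,\ldots$, and data is measured in slots of play time. Client $n$ has a source that holds its video, followed by $H_n$ first-in first-out buffers, the last being its playout buffer. Hop $(n,h)$ carries data into buffer $h$ from buffer $h-1$, or from the source if $h=1$. Each client has a nominal buffer size $B_n\ge1$.

The channel state in slot $s$ specifies a finite set of actions, one of which is to idle at zero power. An action $u$ uses power $E(u)\ge0$. It gives each hop $e=(n,h)$ a random capacity $X_e\in[0,B_n]$ with mean $\mu_e(u)$, and a quality penalty $q_e(u)\ge0$ per unit of data carried. All of these may depend on $s$. The capacities are drawn afresh after the action is chosen, and hop $e$ may then carry any amount $x_e\in[0,X_e]$. Interference is expressed by which actions are available.

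We call the sequence of channel states a \emph{trace}, and assume nothing about it. Random fading that is unaffected by the actions is covered by conditioning on the trace.

In each slot a client either plays or is in outage. It may remain in outage while its buffer holds data, as in rebuffering. Omitting $n$, the buffer levels satisfy
\begin{equation}\label{dyn}
l_h(s+1)=l_h(s)+x_h(s)-x_{h+1}(s),
\end{equation}
where $x_{H+1}(s)$ is the amount played. We require $x_{h+1}(s)\le l_h(s)$, and no buffer may exceed its size.

The model of~\cite{sk} has $H_n=1$. A transmission of quality $q$ at power $E$ has capacity $T_n$ with probability $P(q,E)$, and $0$ otherwise. Its penalty per unit of data is $\lambda_{q,n}/T_n$. An action may consist of one such transmission for every client or, on a shared channel, for a single client.

\section{Problem Formulation}
Let $I_n(s)=1$ if client $n$ is in outage in slot $s$, and $I_n(s)=0$ otherwise. An outage period is a maximal run of outage slots. For a weight $\lambda_n\ge0$, the outage cost up to time $t$ is
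\begin{equation*}
\cJ_n(t)=\sum_{s\le t}I_n(s)+\lambda_n\cdot\#\{\text{periods begun by }t\},
\end{equation*}
and $\cJ=\sum_n\cJ_n$. Let $\cQ(t)$ be the total quality penalty, and $E(s)$ the power used in slot $s$. For now power has a fixed price $\lambda_E\ge0$. The power constraint is restored in Section~\ref{power}.

We compare two kinds of policies.
\begin{itemize}
\item A \emph{benchmark} has buffers of size $B_n$, with any initial levels, and consumes one unit in each slot of play. It may be centralized and may know the entire trace. It does not see capacities before they are drawn. Its variables carry a star.
\item An \emph{online policy with slack $\eps$} has buffers of size $B'_n$, and consumes $1-\eps$ units in each slot of play. It sees only the past and the current channel state.
\end{itemize}
The slack corresponds to a slightly lower bit rate, or to slightly slower playback. Every policy of~\cite{sk} is a benchmark.

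\begin{definition}
An online policy is \emph{$(r,\delta)$-competitive} if, for every trace, every benchmark and every $t$,
\begin{align}\label{comp}
&\E\Big[\cJ(t)+\cQ(t)+\lambda_E\sum_{s\le t}E(s)\Big]\\
&\le\E\Big[r\cJ^\star(t)+\cQ^\star(t)+\lambda_E\sum_{s\le t}E^\star(s)\Big]+\delta Nt+C.\notag
\end{align}
\end{definition}
Here and below, $C$ denotes a constant that does not depend on the trace, the benchmark or $t$.

\section{The Price Policy and a Dual Bound}
Fix $\eps\in(0,1/2]$ and $\delta\in(0,1)$. We omit the subscript $n$ when discussing one client. Put
\begin{equation*}
\gamma=(1-\eps/2)^{-1/H},\quad\theta=\gamma^{1-H},\quad\beta=\tfrac13\ln\gamma .
\end{equation*}
Then $1<\gamma\le4/3$, $3/4\le\theta\le1$, and
\begin{equation}\label{par}
\beta\ge\frac{\eps}{6H},\qquad\theta-\gamma(1-\eps)=\frac{\gamma\eps}{2}\ge\frac{\eps}{2}.
\end{equation}
Two further parameters, $\bar p\ge1$ and $R\ge B$, will be fixed in Section~\ref{single}. A buffer at level $l$ offers the price
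\begin{equation*}
p(l)=\max\big\{\delta/2,\ \bar p\,e^{-\beta(l-R)^+/B}\big\}
\end{equation*}
per unit of data. Write $p_h(s)=p(l_h(s))$, and give the source the price $p_0=\delta/2$. The weight of hop $h$ under action $u$ is
\begin{equation*}
w_h(u)=\big(p_h(s)-\gamma p_{h-1}(s)-q_h(u)\big)^+ .
\end{equation*}

\begin{definition}
The \emph{price policy} starts with empty buffers. In each slot it chooses an action that maximizes
\begin{equation}\label{mw}
\sum_e\mu_e(u)w_e(u)-\lambda_EE(u).
\end{equation}
Hops of positive weight carry their full capacity, and the others carry nothing. The buffers have size
\begin{equation}\label{size}
B'=R+B+\frac B\beta\ln\frac{2\bar p}{\delta}.
\end{equation}
\end{definition}

These transfers are feasible. If $w_h>0$, then $p_h>\delta/2$, so $l_h<B'-B$. If also $h\ge2$, then $p_{h-1}<\bar p$, so $l_{h-1}>R\ge B$.

The results of this section hold for any feasible rule that decides when to play. Sums over $s$ run from $1$ to $t$. Let
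\begin{equation*}
V_h=\sum_s\big(p_h(s+1)-p_h(s)\big)^+ .
\end{equation*}
A benchmark that foresees the prices can profit by about $BV_h$ from storing data before they rise. The markup $\gamma$ is chosen to offset this profit.

\begin{lemma}\label{l1}
For each client, on every sample path,
\begin{align*}
&\sum_{s,h}(w_h+q_h)x_h+B\sum_hV_h\\
&\qquad\le\gamma(1-\eps)\sum_sp_H(s)\big(1-I(s)\big)+C .
\end{align*}
\end{lemma}
\begin{proof}
The function $\ln p$ is nonincreasing and $(\beta/B)$-Lipschitz, and a level moves by at most $B$ in a slot. Let $\Psi(l)=\int_l^{B'}p(z)\,dz\ge0$. By~\eqref{dyn} and the mean value theorem,
\begin{align*}
\Psi(l_h(s+1))-\Psi(l_h(s))&\le e^{\beta}p_hx_{h+1}-e^{-\beta}p_hx_h,\\
B\big(p_h(s+1)-p_h(s)\big)^+&\le\beta e^{\beta}p_hx_{h+1},
\end{align*}
where the right sides are evaluated in slot $s$. Multiply the first inequality by $e^\beta$, add the second, and sum over $s$. Since $e^{2\beta}+\beta e^\beta\le e^{3\beta}=\gamma$,
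\begin{equation}\label{one}
\sum_sp_hx_h+BV_h\le\gamma\sum_sp_hx_{h+1}+C .
\end{equation}
Data is carried only at positive weight, so $(w_h+q_h)x_h=(p_h-\gamma p_{h-1})x_h$. Sum~\eqref{one} over $h$, and use $p_0x_1\ge0$ and $x_{H+1}=(1-\eps)(1-I)$.
\end{proof}

Now run a benchmark on the same trace, with independent randomness. Let $w_h^\star$ be the weight of its action, computed with the prices of the online policy.

\begin{lemma}\label{l2}
For each client, on every sample path,
\begin{align*}
&\sum_{s,h}(w^\star_h+q^\star_h)x^\star_h+B\sum_hV_h\\
&\qquad\ge\theta\sum_sp_H(s)\big(1-I^\star(s)\big)-\delta t-C .
\end{align*}
\end{lemma}
\begin{proof}
We have
\begin{equation*}
w_h^\star+q_h^\star\ge(p_h-\gamma p_{h-1})^+\ge\gamma^{1-h}(p_h-\gamma p_{h-1}).
\end{equation*}
Hence, in each slot, $\sum_h(w_h^\star+q_h^\star)x_h^\star$ is at least
\begin{equation*}
\sum_{h=1}^H\gamma^{1-h}p_h(x^\star_h-x^\star_{h+1})+\theta p_Hx^\star_{H+1}-\gamma p_0x_1^\star .
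\end{equation*}
Since $0\le l_h^\star\le B$, summation by parts gives
\begin{equation*}
\sum_sp_h(s)\big(l_h^\star(s+1)-l_h^\star(s)\big)\ge-B\bar p-BV_h .
\end{equation*}
With~\eqref{dyn} and $\gamma^{1-h}\le1$, this bounds the first term. In the second, $x^\star_{H+1}=1-I^\star$. In the third, $\gamma p_0\le\delta$ and $\sum_sx_1^\star\le t+HB$.
\end{proof}

For each client define
\begin{equation}\label{gam}
\Gamma=\sum_sp_H(s)\Big[\frac\eps2\big(1-I(s)\big)+\theta\big(I(s)-I^\star(s)\big)\Big].
\end{equation}

\begin{lemma}\label{l3}
Let the power price used in slot $s$ be any bounded function $\lambda_E(s)\ge0$ of the online policy's past. Then
\begin{align*}
&\E\Big[\cQ(t)+\sum_n\Gamma_n+\sum_s\lambda_E(s)\big(E(s)-E^\star(s)\big)\Big]\\
&\qquad\le\E\,\cQ^\star(t)+\delta Nt+C .
\end{align*}
\end{lemma}
\begin{proof}
Condition on both histories and both actions in slot $s$. The mean of $w_ex_e$ is $w_e\mu_e(u)$, and that of $w^\star_ex^\star_e$ is at most $w_e^\star\mu_e(u^\star)$. Since $u$ maximizes~\eqref{mw},
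\begin{equation*}
\E\big[\lambda_E(s)(E(s)-E^\star(s))\big]\le\E\sum_e(w_ex_e-w_e^\star x_e^\star).
\end{equation*}
Sum over $s$ and apply Lemmas~\ref{l1} and~\ref{l2}. The terms $BV_h$ cancel. By~\eqref{par}, the remaining coefficient $\theta(1-I^\star)-\gamma(1-\eps)(1-I)$ of $p_H(s)$ is at least the bracket in~\eqref{gam}.
\end{proof}

\section{Single Client Problem}\label{single}
Lemma~\ref{l3} separates the clients. It now suffices for each client to choose its outages so that
\begin{equation}\label{scp}
\cJ(t)\le\Gamma+r\cJ^\star(t)+C
\end{equation}
on every sample path, whatever the sequence $I^\star$ may be. The channel and the other clients enter only through the price $p_H(s)$. We give two solutions.

\begin{definition}
The \emph{metered player} has parameters
\begin{equation*}
W=4(\lambda+1)/\eps,\quad d=\lceil\lambda\rceil+1,\quad\bar p=W,\quad R=B,
\end{equation*}
and a meter $z$, initially $0$. In a slot that is not already part of a pause, it acts as follows.
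\begin{itemize}
\item If $z+p_H(s)<W$, it plays and adds $p_H(s)$ to $z$.
\item Otherwise it resets $z$ to $0$ and pauses for $d$ slots, beginning with this one.
\end{itemize}
\end{definition}
It plays only when $p_H(s)<\bar p$, so that $l_H(s)>B\ge1$. The rule is therefore feasible. A client that keeps using expensive data is paused even if its buffer has not run out.

\begin{lemma}\label{l4}
The metered player satisfies~\eqref{scp} with $r=4/\eps$.
\end{lemma}
\begin{proof}
Define a charge $a(s)$, equal to $p_H(s)$ in a slot of play, to $W-z$ (before the reset) in the first slot of a pause, and to $0$ otherwise. Then $0\le a(s)\le p_H(s)$. The $s$-th term of~\eqref{gam} is $a(s)(\eps/2-\theta I^\star(s))$ in a slot of play, and is at least $\theta a(s)(1-I^\star(s))$ in an outage slot. Since $\eps/2\le\theta\le1$,
\begin{equation}\label{charge}
\Gamma\ge\frac\eps2\sum_sa(s)-\sum_sa(s)I^\star(s).
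\end{equation}

Call a run of play, possibly empty, together with the following pause a \emph{cycle}. The charges in a cycle total at most $W$, and exactly $W$ once its pause has begun. A pause costs at most $\lambda+d\le2(\lambda+1)=\eps W/2$. So the first term on the right of~\eqref{charge} is at least $\cJ(t)$.

Charged slots of different cycles are at least $d\ge\lambda+1$ apart. The total charge during a benchmark outage period of length $m$ is therefore at most
\begin{equation*}
W\Big(1+\frac{m-1}{\lambda+1}\Big)=\frac4\eps(\lambda+m).
\end{equation*}
So the last sum in~\eqref{charge} is at most $(4/\eps)\cJ^\star(t)$.
\end{proof}

When buffers of order $\lambda/\eps$ are available, ordinary rebuffering does better.

\begin{definition}
The \emph{threshold player} has $\bar p=1/\theta$ and $R=B+2+2\lambda/\eps$. It enters an outage when $l_H<1$, and resumes when $l_H>R$.
\end{definition}

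\begin{lemma}\label{l5}
The threshold player satisfies~\eqref{scp} with $r=1$.
\end{lemma}
\begin{proof}
We always have $\theta p_H\le1$, with equality in outage slots. Thus
\begin{equation*}
\sum_s\theta p_H(s)\big(I(s)-I^\star(s)\big)\ge\sum_sI(s)-\sum_sI^\star(s).
\end{equation*}
Between two outage periods the level falls from above $R$ to below $1$, by at most $1$ per slot. The client therefore plays at least $R-2\ge2\lambda/\eps$ slots at the price $\bar p\ge1$. These slots contribute at least $\lambda$ to the $\eps/2$ part of~\eqref{gam}, which thus pays for every period except the first.
\end{proof}

\section{Solution of the $N$-Client Problem}
\begin{theorem}\label{t1}
Let $\eps\in(0,1/2]$, $\delta\in(0,1)$ and $\lambda_E\ge0$. The price policy with slack $\eps$ has the following guarantees.

(a) With metered players it is $(4/\eps,\delta)$-competitive, and
\begin{equation*}
B'_n\le B_n\Big(2+\frac{6H_n}{\eps}\ln\frac{8(\lambda_n+1)}{\eps\delta}\Big).
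\end{equation*}

(b) With threshold players it is $(1,\delta)$-competitive, and
\begin{equation*}
B'_n\le\frac{2\lambda_n}{\eps}+B_n\Big(4+\frac{6H_n}{\eps}\ln\frac3\delta\Big).
\end{equation*}
\end{theorem}
\begin{proof}
Sum~\eqref{scp} over the clients, using Lemma~\ref{l4} or Lemma~\ref{l5}, and substitute into Lemma~\ref{l3}. The buffer sizes follow from~\eqref{par} and~\eqref{size}.
\end{proof}

On a single shared channel the policy is an auction. Put $D(l)=T(p(l)-\gamma\delta/2)$. Each client bids
\begin{equation*}
\max_{(q,E)}\big\{P(q,E)\big(D(l)-\lambda_q\big)-\lambda_EE\big\},
\end{equation*}
using only its own buffer level and channel state, and the highest positive bid is served. This is the form of the optimal decision in~\cite{sk}, with an explicit nonincreasing function $D$ in place of a difference of value functions. As $D(l)$ increases, the maximizer moves to actions with larger $P$. Quality and power are thus again chosen by thresholds on the buffer level.

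\subsection{Meeting an average power constraint}\label{power}
Suppose that powers lie in $[0,E_{\max}]$, and that the average power may not exceed $\bar E\in(0,E_{\max}]$. Let $Z(1)=0$ and
\begin{equation}\label{iter}
Z(s+1)=\big(Z(s)+E(s)-\bar E\big)^+,\quad\lambda_E(s)=\frac{Z(s)}{s^{3/4}}.
\end{equation}
The trace may now be random, and expectations include it. Call a benchmark \emph{steady} if, for some constant $e\le\bar E$,
\begin{equation*}
\E\Big|\sum_{s\le t}\big(E^\star(s)-e\big)\Big|=O(\sqrt t).
\end{equation*}

\begin{theorem}\label{t2}
Run either policy of Theorem~\ref{t1} with the price~\eqref{iter}, and let $r$ be its ratio. Then $\limsup_t\frac1t\E\sum_{s\le t}E(s)\le\bar E$, and for every steady benchmark,
\begin{equation*}
\E[\cJ(t)+\cQ(t)]\le\E[r\cJ^\star(t)+\cQ^\star(t)]+\delta Nt+o(t).
\end{equation*}
In particular, consider the model of~\cite{sk}, with or without a limit on simultaneous transmissions. Suppose that the buffers start empty, and that the joint channel state is a finite irreducible Markov chain with a fixed initial state. Then the policy's average cost is at most $r$ times the optimal constrained average cost, plus $\delta N$.
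\end{theorem}
\begin{proof}
From~\eqref{iter},
\begin{equation*}
Z(s+1)^2-Z(s)^2\le2Z(s)\big(E(s)-\bar E\big)+E_{\max}^2 .
\end{equation*}
Dividing by $2s^{3/4}$ and summing by parts gives
\begin{equation*}
\sum_s\lambda_E(s)\big(E(s)-\bar E\big)\ge\frac{Z(t+1)^2}{2t^{3/4}}-O(t^{1/4}).
\end{equation*}
Since $Z$ moves by at most $E_{\max}$ per slot, we have $\lambda_E(s)=O(s^{1/4})$ and $|\lambda_E(s+1)-\lambda_E(s)|=O(s^{-3/4})$ on every path. For a steady benchmark, summation by parts therefore gives
\begin{equation*}
\E\sum_s\lambda_E(s)\big(E^\star(s)-e\big)=O(t^{3/4}).
\end{equation*}
As $e\le\bar E$, Lemma~\ref{l3} and~\eqref{scp} yield
\begin{align*}
&\E\Big[\cJ(t)+\cQ(t)+\frac{Z(t+1)^2}{2t^{3/4}}\Big]\\
&\qquad\le\E[r\cJ^\star(t)+\cQ^\star(t)]+\delta Nt+O(t^{3/4}).
\end{align*}
This proves the cost bound. Applied to the benchmark that always idles, it gives $\E Z(t+1)^2=O(t^{7/4})$. The power constraint follows, since $\sum_s(E(s)-\bar E)\le Z(t+1)$.

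In the Markov model, the states reachable from the initial state communicate, because idling empties the buffers and the channel returns to its initial state. Any limit point of the expected state-action frequencies of a feasible policy is an invariant occupation measure that meets the power constraint. Mix it with a small multiple of a feasible invariant measure that has full support on the reachable state-action pairs. Such a measure is obtained by mixing those of idling and of uniformly random actions. The result is the occupation measure of a feasible irreducible stationary policy, with arbitrarily close cost. This policy is steady, since centered additive functionals of a finite irreducible chain have second moment $O(t)$.
\end{proof}

\section{Lower Bounds}
In this section $H_n=1$, one client can be served per slot, transmissions are reliable, and there are no quality or power costs. All clients have the same $B$, $B'\ge1$ and $\lambda$. An inequality~\eqref{comp} that holds on every trace also holds in expectation over a random trace.

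\subsection{The competitive ratio}
Let each channel be ON, with capacity $N$, or OFF, and let $B=2N$. Group the slots into frames of length $N$. In a \emph{normal} frame, each client has one slot in which it alone is ON. In a frame that \emph{congests} a set $A$ by an integer $g\le|A|$, each client outside $A$ keeps its slot, the clients of $A$ are ON together in $|A|-g$ slots, and nobody is ON in the other $g$ slots.

A benchmark that starts a frame with all levels equal to $N$ can give one transmission to every client that plays, and restore these levels. In a congested frame it need only keep at least $g$ clients of $A$ in outage. A \emph{round} is a sequence of $m=\lceil4B'\rceil\le5B'$ identical frames.

\begin{lemma}\label{l6}
In a round that congests $A$ by $g$, an online policy has an outage at no fewer than $g-\eps|A|-1/4$ clients of $A$.
\end{lemma}
\begin{proof}
If $a$ clients of $A$ play throughout, then
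\begin{equation*}
a(1-\eps)mN\le NB'+(|A|-g)mN .
\end{equation*}
Hence $a\le|A|-g+\eps|A|+1/4$.
\end{proof}

\begin{theorem}\label{t3}
Let $\eps\le1/16$. For each statement below there is an $N$, depending only on $\eps$, for which it holds for all $(r,\delta)$-competitive policies with slack $\eps$ in the above system.

(a) If the policy is deterministic, $B'\le\eps^2\lambda/3$ and $\delta\le\eps/2$, then $r\ge1/(16\eps)$.

(b) There is $c(\eps)>0$ such that, if $B'\le c(\eps)\lambda$ and $\delta\le1/48$, then $r\ge1/(512\eps)$, even if the policy is randomized.
\end{theorem}
\begin{proof}
(a) Let $k=\lfloor1/(2\eps)\rfloor$ and $N=2k$. Send normal frames until one ends with a slot in which every client plays. Then begin an \emph{attack}. While fewer than $k$ clients have had an outage during the attack, congest by $1$, for one round, the $k$ lowest-numbered clients that have had none. When the attack ends, start again. Since the policy is deterministic, this defines a fixed trace.

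By Lemma~\ref{l6}, an attack has at most $k$ rounds, and so at most $10k^2B'\le\lambda$ slots. It costs the online policy at least $k\lambda$. Some client among the first $k$ has had no outage when the last round begins, and so belongs to every congested set. The benchmark pauses only this client, at a cost of at most $2\lambda$.

A normal frame that does not trigger an attack costs the online policy at least $N$, because some client either is in outage throughout it or begins a period in it. An attack and the frame that triggers it last at most $2\lambda\le k\lambda$ slots. Hence there are arbitrarily large $t$ with $\cJ(t)\ge t$ and $\cJ^\star(t)\le2\cJ(t)/k$. Now~\eqref{comp} gives $1\le2r/k+\delta N$. Since $\delta N\le1/2$, we obtain $r\ge k/4\ge1/(16\eps)$.

(b) Choose an even $k\in[1/(16\eps),1/(8\eps)]$, and let $M=(8k)^{2k}$. The clients are the points $\omega\in\{1,\ldots,k\}^M$. For $i\le M$ let $D_i=\{\omega:\omega_i=1\}$, and put $g=|D_i|/2=N/(2k)$. Call $i$ \emph{heavy} for a set $S$ if $|S\cap D_i|>g$.

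We claim that if $|S|\le N/4$, then at most $4k$ indices are heavy for $S$. Under the uniform measure, the functions $\mathbf 1_{D_i}-1/k$ are orthogonal, with squared norm at most $1/k$. For a heavy $i$, the inner product of this function with $\mathbf 1_S$ exceeds $1/(4k)$. Each heavy index thus contributes at least $1/(16k)$ in Bessel's inequality, while $\|\mathbf 1_S\|^2\le1/4$. This proves the claim.

An attack now has $2k$ phases. Let $G_0=\{1,\ldots,M\}$, and let $G_j$ be a uniformly random subset of $G_{j-1}$ of size $|G_{j-1}|/(8k)$. Phase $j$ has one round for every set $S$ of clients. If no index in $G_j$ is heavy for $S$, the round congests the complement of $S$ by $g$. Otherwise it is normal. The set $G_{2k}$ consists of a single index $i$, and every congested set contains at least $g$ clients of $D_i$. The benchmark keeps $D_i$ in outage for the whole attack.

Let $S_j$ be the set of clients that have an outage under the online policy during the first $j$ phases. Condition on these phases up to $j-1$, and suppose that $|S_{j-1}|\le N/4$. By the claim, with probability at least $1/2$ no index in $G_j$ is heavy for $S_{j-1}$. Phase $j$ then congests the complement of $S_{j-1}$. Since $\eps N\le g/4$, Lemma~\ref{l6} gives $|S_j|\ge|S_{j-1}|+g/2$. Thus
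\begin{equation*}
\E|S_j|-\E|S_{j-1}|\ge\frac g4\,\mathbb P\big(|S_{j-1}|\le N/4\big).
\end{equation*}
If $\E|S_{2k}|<N/8$, all these probabilities are at least $1/2$ by Markov's inequality. Summing would then give $\E|S_{2k}|\ge2kg/8=N/8$, a contradiction. So $\E|S_{2k}|\ge N/8$.

With $c(\eps)=1/(10kN2^N)$, an attack lasts at most $\lambda$ slots. Form the trace from independent episodes, each consisting of $\lceil\lambda/N\rceil$ normal frames followed by an attack. An episode lasts at most $3\lambda$ slots, and costs the benchmark at most $2\lambda N/k$. Each client of $S_{2k}$ either begins a period during the episode, or is in outage throughout its opening normal frames. In both cases it costs at least $\lambda$. Over many episodes,~\eqref{comp} gives $1/8\le2r/k+3\delta$. Hence $r\ge k/32\ge1/(512\eps)$.
\end{proof}

For fixed $\eps$ and $\delta$, the buffers in Theorem~\ref{t1}(a) grow only as $\log\lambda$, so they meet these conditions when $\lambda$ is large. Theorem~\ref{t3} also shows that some slack is needed. A policy without slack can be imitated with any slack $\eps$ by scaling its transfers by $1-\eps$. With buffers of size $o(\lambda)$ and $\delta\le1/48$, it therefore has no ratio that is independent of $N$.

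\subsection{The buffer size}
\begin{theorem}\label{t4}
There is an absolute constant $c>0$ with the following property. For every $\eps\le1/16$ and $K\ge1$, there are $N$ and $B$ such that, if a possibly randomized policy with slack $\eps$ and buffers $KB$ is $(r,\delta)$-competitive for some finite $r$ and some $\delta\in(0,\eps/4)$, then
\begin{equation*}
K\ge\frac c\eps\ln\frac{c\,\eps^9(\lambda+1)}{\delta}.
\end{equation*}
\end{theorem}
\begin{proof}
The air time needed per unit of data will be a martingale for each client, so that only foresight can exploit its changes. Put
\begin{gather*}
\eta=8\eps,\quad\nu=\lceil10K/\eps\rceil,\quad Y=8(1+\eta^2)^\nu,\\
N=\lceil8(\nu+1)^2Y\rceil,\quad b=16\nu N,\quad B=5b,
\end{gather*}
and $\kappa=(1-2\eps)N$.

\emph{The trace.} It consists of independent episodes, each made of stages $0,\ldots,\nu$ of $b$ slots. In stage $0$, every client has capacity $B$ and weight $y_n^0=1$. Before stage $j\ge1$, form as many disjoint pairs of equal weight as possible among the clients whose weights lie in $[1/4,Y]$. In each pair, a fair coin gives one client $\sigma_n^j=1$ and the other $\sigma_n^j=-1$. All other clients have $\sigma_n^j=0$. Set
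\begin{equation*}
y_n^j=y_n^{j-1}(1+\eta\sigma_n^j).
\end{equation*}
In stage $j$, a slot given to client $n$ has capacity $\kappa/y_n^j$.

The weights lie in $[1/8,2Y]$ and sum to $N$, so these capacities are at most $8N$. The sum of the squared weights is at most $N(1+\eta^2)^\nu=NY/8$. Hence the weights above $Y$ total at most $N/8$. Those below $1/4$ total at most $N/4$. There are at most $(\nu+1)^2$ distinct weights, so the other unpaired clients have total weight at most $(\nu+1)^2Y\le N/8$. The paired clients therefore have total weight at least $N/2$. With $\sigma^{\nu+1}=0$, it follows that for $1\le j\le\nu$,
\begin{equation}\label{signs}
\sum_ny_n^j\sigma_n^j\ge\frac{\eta N}{2},\qquad\sum_ny_n^j\sigma_n^{j+1}=0 .
\end{equation}

\emph{The benchmark.} It starts at levels $2b$, and aims to begin stage $j\ge1$ at levels $2b+b\sigma_n^j/2$. In stage $0$ it reaches these levels exactly, using one slot per client. In stage $j\ge1$, client $n$ needs
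\begin{equation*}
\xi_n=b+b(\sigma_n^{j+1}-\sigma_n^j)/2\in[0,2b]
\end{equation*}
units, and is given $\lfloor\xi_ny_n^j/\kappa\rfloor$ slots. By~\eqref{signs}, this takes at most $b(N-\eta N/4)/\kappa=b$ slots. Rounding loses at most $8N\nu=b/2$ units per client in an episode. So every stage begins with levels in $[b,5b/2]$, and the benchmark has no outage and no overflow.

\emph{The online policy.} Let $\Phi=\sum_ny_nl_n\ge0$, with the current weights. At the start of stage $1$, $\Phi\le5KbN\le\eps N\nu b/2$. The changes of weight preserve its expectation. In a slot of stages $1,\ldots,\nu$, it increases by at most
\begin{equation*}
\kappa-(1-\eps)\sum_ny_n(1-I_n)\le-\eps N+\sum_ny_nI_n .
\end{equation*}
The expected sum of $\sum_ny_nI_n$ over these $\nu b$ slots is therefore at least $\eps N\nu b/2$.

Let $F$ be the set of clients in outage in the last slot of stage $0$, and let $U$ be the number of periods begun in stages $1,\ldots,\nu$. Given the history up to the end of stage $0$, each later weight has mean $1$. At most $U$ clients outside $F$ have an outage in the later stages, and their weights are at most $2Y$. Hence
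\begin{equation}\label{FU}
\E|F|+2Y\,\E U\ge\eps N/2 .
\end{equation}
Let $L=(\nu+1)b$ be the length of an episode. Each client of $F$ costs at least $\min\{L,\lambda+1\}$ during the $L$ slots that end with stage $0$, except possibly in the first episode. Each of the $U$ periods costs at least $\lambda+1$. Summed over episodes, these bounds count each cost at most twice. Since the benchmark has no cost,~\eqref{comp} and~\eqref{FU} give
\begin{equation*}
\delta\ge\frac\eps4\min\Big\{1,\frac{\lambda+1}{2YL}\Big\}.
\end{equation*}
As $\delta<\eps/4$, we obtain $(\lambda+1)/\delta\le8YL/\eps=O(\nu^4Y^2/\eps)$. Finally, $Y=O(e^{640\eps K})$ and $\nu=O(\eps^{-2}e^{\eps K})$, with absolute constants. Thus $(\lambda+1)/\delta=O(\eps^{-9}e^{1284\eps K})$, which proves the claim.
\end{proof}

\section{Concluding Remarks}
Given rate slack, larger buffers and players that can pause, the number of outage periods can be controlled without a model of the fading. Prices that depend only on buffer levels separate the clients, and each client then needs only a meter and a timer to decide when to pause. The guarantee does not deteriorate with the number of clients. For single-hop systems, the ratio and the buffer size have the best possible order in the ranges covered by Theorems~\ref{t3} and~\ref{t4}.

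We have not optimized the constants, and the constant $c(\eps)$ in Theorem~\ref{t3}(b) is extremely small. We do not know whether the buffers must grow linearly with the number of hops.

\end{document}
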